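\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathsf{avg}}
\newcommand{\mx}{\mathsf{max}}
\newcommand{\mn}{\mathsf{min}}

\begin{document}

\title{A Short Convergence Proof for Blockchain-Empowered Federated Learning in Multi-Server Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Nguyen, Hosseinalipour, Love, Pathirana and Brinton for blockchain-based federated learning (BFL). The setting includes non-convex losses, unequal numbers of local iterations, changing datasets and inexact consensus among edge servers. The proof takes one page, plus two elementary estimates that we also prove. It consists of taking one maximum, completing one square and telescoping one sum. It requires a weaker step-size condition than the original, and for a constant effective step size it improves every constant by a factor of at least two. The published statement needs two corrections, and we show by counterexamples that it is false without them. First, the consensus inputs must be scaled by the number of servers. Second, the error of a round must be weighted by the factor by which the effective step size later decreases. Our bound covers every training schedule allowed in the original theorem. It gives the published inequality, with its constants, whenever that factor is at most four, and it gives the published convergence rate without this restriction.
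\end{abstract}

\section{Introduction}
In federated learning (FL), mobile devices (MDs) train a common model by running stochastic gradient descent (SGD) on their own data and periodically merging the results. Nguyen \emph{et al.}~\cite{nguyen} introduced a blockchain-based FL (BFL) architecture in which the merging is shared among several edge servers (ESs). The ESs also train on offloaded data, and they agree on an update through a finite number of peer-to-peer (P2P) exchanges.

The learning guarantee for this architecture is \cite[Theorem~1]{nguyen}. It bounds the average squared gradient norm by an initial-gap term and five error terms, and its proof occupies a long appendix. Our aim is to obtain all six terms, with their dependence on each node and each round, by an argument that can be checked on one page.

\subsection{Related Works}
Our proof draws on two lines of research.

\subsubsection{Analysis of Local Training}
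The closest earlier work is FedNova~\cite{fednova}. It is the source of the normalized aggregation rule and of the plan followed in~\cite{nguyen}: apply smoothness, bound the deviation of the local models from the global model, and sum over rounds. The works in \cite{psl,cefl} treat changing datasets through the notion of model drift. The main technical step in this literature is the bound on the local deviation. It is obtained in~\cite{scaffold} by unrolling a recursion, and in \cite{fednova,nguyen} by summing over the local iterations and absorbing the resulting double sum. The studies in \cite{fedshuffle,sequential} split the local displacement directly, as we do, and the recent work~\cite{morishita} follows such a splitting with an induction.

\subsubsection{Inexact Gradient Methods}
The authors in~\cite{biased} analyze SGD with an update of the form gradient plus bias plus noise, where the bias is a function of the current iterate. The work in~\cite{sensing} treats local training as a perturbation in a model with dataset shift. We borrow this viewpoint, but let the bias depend on the same samples as the noise. Our two auxiliary estimates are classical: the contraction of linear consensus~\cite{xiao} and the variance of a simple random sample~\cite{lohr}. Absorbing a maximum and summing by parts are also standard devices. We claim none of these tools as new.

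\begin{table}[t]
\centering
\caption{Comparison between the original proof and ours.}
\label{tab:compare}
\begin{tabular}{|p{3.6cm}||p{7cm}|p{4.6cm}|}
\hline
\textbf{Step} & \textbf{Proof in \cite{nguyen}} & \textbf{Our work}\\ \hline
Local deviation & Two splittings, a double sum, and node-dependent factors $(1-4\eta^2\beta^2e_y(e_y-1))^{-1}$, as in \cite{fednova} & One splitting and one maximum\\ \hline
Consensus error in the descent & Separate estimates in the linear and quadratic terms & Part of the bias\\ \hline
Size of the consensus error & Matrix identities and trace estimates & One contraction\\ \hline
Mini-batch variance & Proof omitted & Proved\\ \hline
Sum over rounds & Not justified for varying effective step sizes & Valid for every schedule\\ \hline
One-round constants & $8,\ 80,\ 80,\ 24,\ 16$ & $4,\ 16,\ 16,\ 4,\ 4$\\ \hline
\end{tabular}
\end{table}

\subsection{Motivations and Key Contributions}
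Three features of the existing analysis motivate this paper:
\begin{itemize}
\item The sources of error are expanded early and carried together through a long chain of inequalities.
\item The consensus output is treated as an approximate sum in one part of the proof and as an approximate average in another.
\item When the rounds are summed, each decrease of the loss is divided by the effective step size of its round, which is then replaced by a lower bound. This is not valid in a round where the loss increases.
\end{itemize}
Table~\ref{tab:compare} compares the two proofs. Our contributions are as follows:
\begin{enumerate}
\item We give a self-contained proof of the BFL convergence bound (Theorem~\ref{th:main}). The local deviation is controlled by one scalar inequality per node, with no recursion, induction or double sum. The consensus error needs no descent analysis of its own.
\item We deduce the bound of \cite[Theorem~1]{nguyen} with corrected weights for all of its schedules, and with the published constants when the effective step size never falls below a quarter of an earlier value (Corollary~\ref{co:main}).
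\item We show that the statement cannot be proved exactly as printed. Even with one ES and static data, it fails by an arbitrarily large factor on an example where our bound is asymptotically tight within a factor of eight (Proposition~\ref{prop:counter}).
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:model} describes the training procedure and states the results. Section~\ref{sec:counter} contains the counterexamples, and Section~\ref{sec:conclusion} concludes. The theorem and the corollary are proved in Appendices~\ref{app:th} and~\ref{app:co}, and the two auxiliary estimates in Appendix~\ref{app:lemmas}.

\section{System Model}\label{sec:model}

\subsection{Overall System Architecture}
A set $\mathcal M$ of $M$ ESs trains a model $w\in\mathbb R^d$ over rounds $k=0,\dots,K-1$, starting from a fixed $w^{(0)}$. In each round, an MD either trains on its data or offloads the data to an ES. Let $\mathcal N_m^{(k)}$ consist of ES $m$ and the locally training MDs that report to it. These sets partition the set $\mathcal N^{(k)}$ of training \emph{nodes}. The blockchain only transports vectors, so it does not enter the analysis.

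As in the bound of~\cite{nguyen}, the datasets, associations, iteration counts, mini-batch sizes and consensus parameters may vary with $k$ but are not random. The leader ES of a round may be selected by any rule that does not depend on later rounds.

\subsection{Federated Learning Model}
Node $y$ holds a dataset $\mathcal D_y^{(k)}$ of size $D_y^{(k)}$. For a sample loss $f$, put
\begin{equation}
p_y^{(k)}=\frac{D_y^{(k)}}{\sum_{y'}D_{y'}^{(k)}},\qquad
F_y^{(k)}(w)=\frac{1}{D_y^{(k)}}\sum_{z\in\mathcal D_y^{(k)}}f(w,z),\qquad
F^{(k)}=\sum_y p_y^{(k)}F_y^{(k)} .
\end{equation}
Sums over $y$ run over $\mathcal N^{(k)}$, and nodes without data are omitted from weighted sums.

Starting from $w_y^{(k),0}=w^{(k)}$, node $y$ performs $e_y^{(k)}\ge1$ iterations
\begin{equation}\label{eq:local}
w_y^{(k),j+1}=w_y^{(k),j}-\frac{\eta_k}{B_y^{(k)}}\sum_{z\in\mathcal B_y^{(k),j}}\nabla f\big(w_y^{(k),j},z\big),\qquad 0\le j<e_y^{(k)} .
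\end{equation}
Each $\mathcal B_y^{(k),j}$ is a fresh, independent, uniformly random subset of $\mathcal D_y^{(k)}$ of size $B_y^{(k)}$. ES $m$ then forms its \emph{aggregated gradient}
\begin{equation}\label{eq:agg}
\nabla F_m^{\mathsf A,(k)}=\sum_{y\in\mathcal N_m^{(k)}}\frac{p_y^{(k)}}{e_y^{(k)}}\cdot\frac{w^{(k)}-w_y^{(k),e_y^{(k)}}}{\eta_k}.
\end{equation}
The ESs run $\varphi^{(k)}$ rounds of linear consensus with a matrix $\Lambda^{(k)}$:
\begin{equation}\label{eq:cons}
x_m^{(0)}=M\,\nabla F_m^{\mathsf A,(k)},\qquad
x_m^{(l+1)}=\sum_{m'\in\mathcal M}\Lambda^{(k)}_{m,m'}\,x_{m'}^{(l)} .
\end{equation}
Finally, the leader $m_k$ updates the global model:
\begin{equation}\label{eq:global}
w^{(k+1)}=w^{(k)}-\gamma_k\,x_{m_k}^{(\varphi^{(k)})},\qquad
x_{m_k}^{(\varphi^{(k)})}=\sum_{m\in\mathcal M}\nabla F_m^{\mathsf A,(k)}+c^{(k)} .
\end{equation}
The second equality defines the consensus error $c^{(k)}$. We call $\gamma_k$ the \emph{effective step size}. The choice made in~\cite{nguyen} is
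\begin{equation}\label{eq:gamma}
\gamma_k=\eta_k\,\hat e_{\av}^{(k)},\qquad \hat e_{\av}^{(k)}=\sum_y p_y^{(k)}e_y^{(k)} .
\end{equation}

The factor $M$ in~\eqref{eq:cons} is absent from~\cite{nguyen}. The proof there uses~\eqref{eq:global}, but estimates $c^{(k)}$ as the deviation from the \emph{average} of the consensus inputs. The factor $M$ makes these two steps consistent. Section~\ref{sec:norm} shows that it is needed both in~\eqref{eq:cons} and in Definition~\ref{def:div} below.

\subsection{Convergence Analysis of ML Model Training}
We use the hypotheses of~\cite{nguyen}, keeping only the parts that the proof needs. Write $J=\mathbf 1\mathbf 1^\top/M$.

\begin{assumption}[Consensus Weights]\label{as:cons}
Each $\Lambda^{(k)}$ is symmetric, $\Lambda^{(k)}\mathbf 1=\mathbf 1$, and the spectral radius of $\Lambda^{(k)}-J$ is at most $\lambda^{(k)}<1$.
\end{assumption}

\begin{definition}[Gradient Divergence]\label{def:div}
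The number $\Xi^{(k)}$ bounds the spread of the consensus inputs of round $k$: $\|x_m^{(0)}-x_{m'}^{(0)}\|\le\Xi^{(k)}$ for all $m,m'$.\footnote{If $\Xi^{(k)}$ is random, the same proof applies with $(\Xi^{(k)})^2$ replaced by its expectation.}
\end{definition}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_y^{(k)}$, and hence every $\nabla F^{(k)}$, is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
There are $\zeta_1\ge1$ and $\zeta_2\ge0$ such that, for all $k$ and $w$,
\begin{equation}
\sum_y p_y^{(k)}\|\nabla F_y^{(k)}(w)\|^2\le\zeta_1\|\nabla F^{(k)}(w)\|^2+\zeta_2 .
\end{equation}
\end{assumption}
In~\cite{nguyen}, the corresponding inequality is assumed for every probability vector of weights.

\begin{definition}[Local Data Variability]\label{def:var}
The number $\Theta_y$ satisfies $\|\nabla f(w,z)-\nabla f(w,z')\|\le\Theta_y\|z-z'\|$ for all $w$, $k$ and $z,z'\in\mathcal D_y^{(k)}$. With $(\sigma_y^{(k)})^2$ the sample variance of $\mathcal D_y^{(k)}$, put\footnote{The divisor is $D_y^{(k)}-1$, as in~\cite{psl}, and a single point has variance zero. With divisor $D_y^{(k)}$, Theorem~\ref{th:main} holds with $2\nu_y^{(k)}$ in place of $\nu_y^{(k)}$, and Corollary~\ref{co:main} holds with $2$ in place of $4$ in its conclusions.}
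\begin{equation}
\nu_y^{(k)}=\Big(1-\frac{B_y^{(k)}}{D_y^{(k)}}\Big)\frac{(\sigma_y^{(k)})^2}{B_y^{(k)}}\,\Theta_y^2 .
\end{equation}
\end{definition}

\begin{definition}[Model/Concept Drift]\label{def:drift}
For $1\le k<K$, the number $\Delta^{(k)}\in\mathbb R$ satisfies $F^{(k)}(w)\le F^{(k-1)}(w)+\Delta^{(k)}$ for all $w$.
\end{definition}
In~\cite{nguyen}, such a number is obtained by adding up bounds on $p_y^{(k)}F_y^{(k)}-p_y^{(k-1)}F_y^{(k-1)}$ over the nodes.\footnote{A node that stops training in round $k$ enters this sum with $p_y^{(k)}=0$. It may be left out when the losses are nonnegative.}

Let $F^\star$ be any lower bound on the last loss $F^{(K-1)}$, and let $e_{\mx}^{(k)}=\max_y e_y^{(k)}$. We abbreviate
\begin{equation}
G_k=\E\|\nabla F^{(k)}(w^{(k)})\|^2,\qquad
\Gamma=F^{(0)}(w^{(0)})-F^\star+\sum_{k=1}^{K-1}\Delta^{(k)},
\end{equation}
\begin{equation}
\begin{aligned}
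S_k&=\sum_y p_y^{(k)}\big(e_y^{(k)}-1\big)\nu_y^{(k)}, &\qquad
Z_k&=\zeta_2\,e_{\mx}^{(k)}\big(e_{\mx}^{(k)}-1\big),\\
C_k&=M\big(\lambda^{(k)}\big)^{2\varphi^{(k)}}\big(\Xi^{(k)}\big)^2, &
V_k&=\sum_y\big(p_y^{(k)}\big)^2\nu_y^{(k)}/e_y^{(k)} .
\end{aligned}
\end{equation}
The quantity $\Gamma$ combines the initial gap with term $(a)$ of \cite[Theorem~1]{nguyen}. The quantities $S_k$, $Z_k$, $C_k$ and $V_k$ are, up to their coefficients, the summands of its terms $(b)$, $(c)$, $(d)$ and $(e)$.

\begin{theorem}[Convergence Bound]\label{th:main}
Let Assumptions~\ref{as:cons}--\ref{as:dis} hold, and let $\eta_k,\gamma_k>0$ be any step sizes such that
\begin{equation}\label{eq:step}
q_k:=\beta^2\eta_k^2\,e_{\mx}^{(k)}\big(e_{\mx}^{(k)}-1\big)\le\frac1{16\zeta_1},\qquad \beta\gamma_k\le\frac12 .
\end{equation}
Put $\mu_k=\min_{k\le j<K}\gamma_j$ and $\rho_k=\gamma_k/\mu_k$. Then
\begin{equation}\label{eq:main}
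\frac1K\sum_{k=0}^{K-1}G_k\le\frac{4\Gamma}{K\mu_0}+\frac4K\sum_{k=0}^{K-1}\rho_kR_k,\qquad
R_k=4\beta^2\eta_k^2(S_k+Z_k)+C_k+\beta\gamma_kV_k .
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:th}.
\end{proof}

The weight $\rho_k\ge1$ measures how far the effective step size falls after round $k$. It equals one when $\gamma_k$ is constant or nondecreasing. It appears because an error made during a long step takes many short steps to remove, and each of those steps contributes to the left side of~\eqref{eq:main}.

We now specialize to the step sizes of~\cite{nguyen}. Let $e_{\av}^{(k)}$ be the unweighted mean of the $e_y^{(k)}$, and suppose that positive constants satisfy $e_{\av}^{\mn}\le e_{\av}^{(k)}\le e_{\av}^{\mx}$ and $\hat e_{\av}^{\mn}\le\hat e_{\av}^{(k)}\le\hat e_{\av}^{\mx}$ for all $k$. Take $\gamma_k$ as in~\eqref{eq:gamma}, with
\begin{equation}\label{eq:origstep}
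\eta_k=\frac{\alpha}{\sqrt{Ke_{\av}^{(k)}}},\qquad q_k\le\frac1{4(4\zeta_1+1)},\qquad \beta\gamma_k\le\frac12 .
\end{equation}
In our notation, these are the conditions of \cite[Theorem~1]{nguyen}, and the inequality asserted there is
\begin{equation}\label{eq:printed}
\frac1K\sum_{k=0}^{K-1}G_k\le A+\frac1K\sum_{k=0}^{K-1}Q_k,
\end{equation}
where
\begin{equation}
A=\frac{8\sqrt{e_{\av}^{\mx}}}{\alpha\hat e_{\av}^{\mn}\sqrt K}\,\Gamma,\qquad
Q_k=\frac{80\beta^2\alpha^2}{Ke_{\av}^{\mn}}(S_k+Z_k)+24C_k+\frac{16\beta\alpha\hat e_{\av}^{\mx}}{\sqrt{Ke_{\av}^{\mn}}}V_k .
\end{equation}

\begin{corollary}[Convergence under the Original Step Sizes]\label{co:main}
Under Assumptions~\ref{as:cons}--\ref{as:dis}, \eqref{eq:gamma} and~\eqref{eq:origstep},
\begin{equation}\label{eq:corrected}
\frac1K\sum_{k=0}^{K-1}G_k\le\frac A2+\frac1K\sum_{k=0}^{K-1}\frac{\rho_k}4\,Q_k .
\end{equation}
Consequently:
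\begin{enumerate}
\item Inequality~\eqref{eq:printed} holds whenever $\rho_k\le4$ for all $k$.
\item For every schedule, \eqref{eq:printed} holds with its right side multiplied by $\max\{1,\bar\rho/4\}$, where $\bar\rho=(\hat e_{\av}^{\mx}/\hat e_{\av}^{\mn})\sqrt{e_{\av}^{\mx}/e_{\av}^{\mn}}$.
\item Suppose, as in \cite[Corollary~1]{nguyen}, that $\Delta^{(k)}\le\Upsilon/K$, $\nu_y^{(k)}\le\vartheta$, $e_{\mx}^{(k)}\le e_{\mx}$ and $C_k\le\xi/\sqrt K$, with $F^\star$ and all constants independent of $K$. Then $\frac1K\sum_kG_k=\mathcal O(1/\sqrt K)$ for every schedule.
\end{enumerate}
\end{corollary}
\begin{proof}
The proof is given in Appendix~\ref{app:co}.
\end{proof}

\section{Counterexamples and Tightness Evaluation}\label{sec:counter}
This section explains why our statement differs from the published one. It is not used in the proofs above. All examples have $d=1$ and $f(w,z)=\frac12(w-z)^2$, with static data and $F^\star=\min F^{(0)}$. Thus $\beta=\Theta_y=1$ and $\Delta^{(k)}=0$. They satisfy the dissimilarity assumption for all weight vectors, with $\zeta_1=1$.

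\subsection{Necessity of the Weights}
\begin{proposition}\label{prop:counter}
For each integer $L\ge2$ and all large $K$, there is an instance with $M=1$ and $\rho_0=(L^2+1)/(2L)$ that satisfies the hypotheses of \cite[Theorem~1]{nguyen} and has the following property. As $K\to\infty$, the quantity $\frac1K\sum_kG_k$ is at least $(1-o(1))\rho_0/32$ times the right side of~\eqref{eq:printed}, and at least $(1-o(1))/8$ times the right side of~\eqref{eq:main}.
\end{proposition}
\begin{proof}
One MD trains on $\{-1,1\}$, and the ES trains on the offloaded points $\{\pm2,\dots,\pm(L+1)\}$. The MD has weight $p=1/(L+1)$. Both local gradients equal $w$, so $\zeta_2=0$. Take $\Xi^{(k)}=0$ and $w^{(0)}=0$, so that $C_k=Z_k=\Gamma=0$.

In round $0$, the MD takes one step with mini-batch size one, and the ES takes $L$ full-batch steps. In every later round, the MD takes $L$ full-batch steps and the ES takes one. Then $e_{\av}^{(k)}=(L+1)/2$ for all $k$, and we choose $\alpha$ so that $\eta_k=\eta=1/\sqrt K$. The effective step sizes are
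\[
\gamma_0=\frac{L^2+1}{L+1}\,\eta,\qquad \gamma_k=\gamma:=\frac{2L}{L+1}\,\eta\quad(k\ge1),
\]
and~\eqref{eq:origstep} holds for large $K$. The only nonzero $\nu_y^{(k)}$ is that of the MD in round $0$, and it equals $1$. Hence $S_k=0$ for all $k$, $V_0=p^2$, and $V_k=0$ for $k\ge1$. With $e_{\av}^{\mn}=(L+1)/2$ and $\hat e_{\av}^{\mx}=\hat e_{\av}^{(0)}$, the right sides of~\eqref{eq:printed} and~\eqref{eq:main} are $16\gamma_0p^2/K$ and $4\rho_0\gamma_0p^2/K$.

Round $0$ produces $w^{(1)}=\pm\gamma_0p$. Afterwards, the local gradients have the form $(1-\eta)^jw^{(k)}$, and the update direction is a convex combination of them. Therefore $|w^{(k+1)}|\ge(1-\gamma)|w^{(k)}|$ for $k\ge1$, and
\[
\sum_{k=0}^{K-1}G_k\ge\gamma_0^2p^2\sum_{i=0}^{K-2}(1-\gamma)^{2i}\ge\frac{\rho_0\gamma_0p^2}2\Big(1-(1-\gamma)^{2(K-1)}\Big).
\]
The last factor tends to one because $\gamma\ge1/\sqrt K$.
\end{proof}
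For example, $L=100$ and $K=10^6$ violate~\eqref{eq:printed} by a factor greater than $1.5$.

\subsection{Necessity of the Consensus Scaling}\label{sec:norm}
Let ES $m$ hold one point $z_m$ and take one step per round, with no MD training locally. Let ES $1$ be the leader, and take $\Lambda^{(k)}=(I+J)/2$, $\lambda^{(k)}=1/2$, $\varphi^{(k)}=1$ and $\alpha=1$. Then $\gamma_k=\eta=1/\sqrt K$, $\rho_k=1$, $S_k=Z_k=V_k=0$, and $\nabla F_m^{\mathsf A,(k)}=(w^{(k)}-z_m)/M$.

Suppose first that $M$ is omitted from~\eqref{eq:cons}. Take all $z_m=0$ and $w^{(0)}=1$, so that $\Xi^{(k)}=0$ and $w^{(k)}=(1-\eta/M)^k$. The left side of~\eqref{eq:printed} is asymptotic to $M/(2\sqrt K)$, and the right side is $4/\sqrt K$. The inequality fails for $M\ge9$ and large $K$.

Suppose next that~\eqref{eq:cons} is kept, but $\Xi^{(k)}$ bounds only the spread of the unscaled vectors $\nabla F_m^{\mathsf A,(k)}$. Take $z_1=1$, all other $z_m=0$, $\zeta_2=1/4$ and $w^{(0)}=1/M$. Then $\Gamma=0$ and $\Xi^{(k)}=1/M$, so the right side of~\eqref{eq:printed} is $6/M$. The leader's direction is $w^{(k)}-\frac12(1+1/M)$, so the left side tends to $\frac14(1-1/M)^2$. The inequality fails for $M\ge30$ and large $K$.

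The unscaled algorithm is nevertheless covered by Theorem~\ref{th:main}. Since consensus is linear, it is the case $\gamma_k=\eta_k\hat e_{\av}^{(k)}/M$ of~\eqref{eq:cons}--\eqref{eq:global}.

\section{Conclusion}\label{sec:conclusion}
This paper derived the convergence bound for multi-server BFL from one maximum, one completed square and one telescoping sum. The argument keeps every error term of the original analysis and improves its one-round constants. We also showed that the published statement requires a scaling of the consensus inputs and, when the effective step size decreases sharply, a weight on the error terms. With the scaling in place, the $\mathcal O(1/\sqrt K)$ rate holds for all the schedules originally considered.

\begin{thebibliography}{12}
\bibitem{nguyen}
D.~C. Nguyen, S.~Hosseinalipour, D.~J. Love, P.~N. Pathirana, and C.~G. Brinton, ``Latency optimization for blockchain-empowered federated learning in multi-server edge computing,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~12, 2022, arXiv:2203.09670.

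\bibitem{fednova}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor, ``Tackling the objective inconsistency problem in heterogeneous federated optimization,'' in \emph{Proc. NeurIPS}, vol.~33, 2020, pp. 7611--7623.

\bibitem{psl}
S.~Hosseinalipour \emph{et al.}, ``Parallel successive learning for dynamic distributed model training over heterogeneous wireless networks,'' arXiv:2202.02947, 2022.

\bibitem{cefl}
B.~Ganguly \emph{et al.}, ``Multi-edge server-assisted dynamic federated learning with an optimized floating aggregation point,'' arXiv:2203.13950, 2022.

\bibitem{scaffold}
S.~P. Karimireddy \emph{et al.}, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020, pp. 5132--5143.

\bibitem{fedshuffle}
S.~Horv\'ath, M.~Sanjabi, L.~Xiao, P.~Richt\'arik, and M.~Rabbat, ``FedShuffle: Recipes for better use of local work in federated learning,'' arXiv:2204.13169, 2022.

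\bibitem{sequential}
Y.~Li and X.~Lyu, ``Convergence analysis of sequential federated learning on heterogeneous data,'' arXiv:2311.03154, 2023.

\bibitem{morishita}
G.~Morishita, ``Who trains matters: Federated learning under enrollment and participation selection biases,'' arXiv:2604.26604, 2026.

\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{sensing}
M.~Karbalayghareh, D.~J. Love, and C.~G. Brinton, ``Distributed edge learning under imperfect data sensing,'' arXiv:2607.18649, 2026.

\bibitem{xiao}
L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems \& Control Lett.}, vol.~53, no.~1, pp. 65--78, 2004.

\bibitem{lohr}
S.~L. Lohr, \emph{Sampling: Design and Analysis}. CRC Press, 2019.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:th}

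\subsection{Brief Recap of One Training Round}
Fix a round, drop the index $k$, and write $w^+$ for the next global model. Until Step~3, $\E$ denotes expectation given the earlier rounds. All random vectors take finitely many values, so all moments are finite.

Put $g=\nabla F(w)$ and $g_y=\nabla F_y(w)$. Write the mini-batch gradient in~\eqref{eq:local} as $g_y+h_{y,j}+\varepsilon_{y,j}$, where $h_{y,j}=\nabla F_y(w_y^j)-g_y$ and $\varepsilon_{y,j}$ is the sampling noise. Since $\sum_yp_yg_y=g$, equations \eqref{eq:local}--\eqref{eq:global} become
\begin{align}
w_y^j&=w-\eta\Big(jg_y+\sum_{i<j}h_{y,i}+\sum_{i<j}\varepsilon_{y,i}\Big),\label{eq:disp}\\
w^+&=w-\gamma\,(g+b+c+n),\qquad
b=\sum_y\frac{p_y}{e_y}\sum_{j<e_y}h_{y,j},\quad
n=\sum_y\frac{p_y}{e_y}\sum_{j<e_y}\varepsilon_{y,j}.\label{eq:decomp}
\end{align}
Reveal the mini-batches one node at a time, in order of $j$. By Lemma~\ref{lem:noise}, given the previous draws, $\varepsilon_{y,j}$ has mean zero and second moment at most $\nu_y$. Distinct noise terms are therefore orthogonal in $L^2$. Together with Lemma~\ref{lem:cons}, this gives
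\begin{equation}\label{eq:facts}
\E\Big\|\sum_{i<j}\varepsilon_{y,i}\Big\|^2\le j\nu_y,\qquad \E n=0,\qquad \E\|n\|^2\le V,\qquad \|c\|^2\le C .
\end{equation}

\subsection{Convergence Analysis}

\emph{Step 1: Take a maximum.} Let $H_y=\max_{j<e_y}\E\|h_{y,j}\|^2$. Smoothness gives $\|h_{y,j}\|\le\beta\|w_y^j-w\|$. Hence~\eqref{eq:disp}, \eqref{eq:facts} and the Cauchy--Schwarz inequality yield
\[
\E\|h_{y,j}\|^2\le3\beta^2\eta^2\big(j^2\|g_y\|^2+j^2H_y+j\nu_y\big),\qquad 0\le j<e_y .
\]
Apply this at a maximizing $j$. We have $\beta^2\eta^2j^2\le q\le1/16$, so the middle term contributes at most $H_y/4$, and
\[
H_y\le4q\|g_y\|^2+4\beta^2\eta^2(e_y-1)\nu_y .
\]
The vector $b$ is a convex combination of the $h_{y,j}$. By Assumption~\ref{as:dis} and $4q\zeta_1\le1/4$,
\begin{equation}\label{eq:bias}
\E\|b\|^2\le\sum_yp_yH_y\le\tfrac14\|g\|^2+4\beta^2\eta^2(S+Z).
\end{equation}

\emph{Step 2: Complete a square.} Put $u=g+b+c$. We use the smoothness of $F$ with $\frac12\|u+n\|^2\le\|u\|^2+\|n\|^2$, and then $\beta\gamma\le\frac12$. For every outcome,
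\begin{align*}
F(w^+)-F(w)+\gamma\langle g,n\rangle
&\le-\gamma\langle g,u\rangle+\beta\gamma^2\|u\|^2+\beta\gamma^2\|n\|^2\\
&\le\frac\gamma2\big(\|b+c\|^2-\|g\|^2\big)+\beta\gamma^2\|n\|^2 .
\end{align*}
No inner product of $n$ with $b$ or $c$ remains, so their dependence does not matter. Take expectations and use $\frac12\|b+c\|^2\le\|b\|^2+\|c\|^2$, \eqref{eq:facts} and~\eqref{eq:bias}:
\begin{equation}\label{eq:round}
\E F(w^+)\le F(w)-\frac\gamma4\|g\|^2+\gamma R .
\end{equation}

\emph{Step 3: Telescope.} Set $F^{(K)}=F^{(K-1)}$, $\Delta^{(K)}=0$ and $\mu_K=\mu_{K-1}$, and define
\[
a_k=\E F^{(k)}(w^{(k)})-F^\star+\sum_{j=k+1}^K\Delta^{(j)},\qquad 0\le k\le K .
\]
Then $a_0=\Gamma$. Also $a_k\ge0$, because $F^\star\le F^{(K)}\le F^{(k)}+\sum_{j>k}\Delta^{(j)}$ pointwise. Inequality~\eqref{eq:round} and Definition~\ref{def:drift} give $\gamma_kG_k/4\le a_k-a_{k+1}+\gamma_kR_k$. Divide by $\mu_k$ and use $\mu_k\le\gamma_k$, $\mu_k\le\mu_{k+1}$ and $a_{k+1}\ge0$:
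\[
\frac{G_k}4\le\frac{a_k}{\mu_k}-\frac{a_{k+1}}{\mu_{k+1}}+\rho_kR_k .
\]
Summing over $0\le k<K$ proves~\eqref{eq:main}. \hfill$\square$

\section{Proof of Corollary~\ref{co:main}}\label{app:co}
Conditions~\eqref{eq:origstep} imply~\eqref{eq:step}, as well as
\[
\eta_k^2\le\frac{\alpha^2}{Ke_{\av}^{\mn}},\qquad
\frac{\alpha\hat e_{\av}^{\mn}}{\sqrt{Ke_{\av}^{\mx}}}\le\gamma_k\le\frac{\alpha\hat e_{\av}^{\mx}}{\sqrt{Ke_{\av}^{\mn}}} .
\]
Since $\Gamma=a_0\ge0$, we get $4\Gamma/(K\mu_0)\le A/2$. Comparing coefficients gives $16R_k\le Q_k$. This proves~\eqref{eq:corrected} and the first claim. The same bounds give $\rho_k\le\bar\rho$, which proves the second. Under the hypotheses of the third, $\Gamma$ and $Z_k$ are bounded, $S_k\le(e_{\mx}-1)\vartheta$ and $V_k\le\vartheta$. Thus $A$ and all $Q_k$ are $\mathcal O(1/\sqrt K)$, uniformly in $k$, and the second claim applies. \hfill$\square$

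\section{Mini-Batch Noise and Consensus Error Characterization}\label{app:lemmas}
We again drop the round index.

\begin{lemma}\label{lem:noise}
At any fixed $w$, the mini-batch gradient of node $y$ has mean $\nabla F_y(w)$ and variance at most $\nu_y$.
\end{lemma}
\begin{proof}
Let the data be $z_1,\dots,z_D$ and the mini-batch size be $B$. The case $D=1$ is trivial. Put $v_i=\nabla f(w,z_i)-\nabla F_y(w)$, so that $\sum_iv_i=0$ and $\sum_{i\ne j}\langle v_i,v_j\rangle=-\sum_i\|v_i\|^2$. Each index is sampled with probability $B/D$, which gives the mean. Each pair of distinct indices is sampled with probability $\frac{B(B-1)}{D(D-1)}$, so
\[
\E\Big\|\frac1B\sum_{i\in\mathcal B}v_i\Big\|^2=\frac1{B^2}\Big(\frac BD-\frac{B(B-1)}{D(D-1)}\Big)\sum_i\|v_i\|^2=\frac{1-B/D}{B(D-1)}\sum_i\|v_i\|^2 .
\]
Finally, $\sum_i\|v_i\|^2=\frac1{2D}\sum_{i,j}\|v_i-v_j\|^2\le\frac{\Theta_y^2}{2D}\sum_{i,j}\|z_i-z_j\|^2=\Theta_y^2(D-1)\sigma_y^2$.
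\end{proof}

\begin{lemma}\label{lem:cons}
For every choice of leader, $\|c\|^2\le M\lambda^{2\varphi}\Xi^2$.
\end{lemma}
\begin{proof}
Let $Y_l$ be the matrix with rows $x_m^{(l)}-\bar x$, where $\bar x=\frac1M\sum_mx_m^{(0)}=\sum_m\nabla F_m^{\mathsf A}$. Each row of $Y_0$ has norm at most $\Xi$, and $c$ is a row of $Y_\varphi$. Since $\Lambda\mathbf 1=\mathbf 1$, we have $Y_{l+1}=\Lambda Y_l$. Since $J\Lambda=J$, we have $JY_l=JY_0=0$. Thus $Y_{l+1}=(\Lambda-J)Y_l$. The symmetric matrix $\Lambda-J$ has operator norm at most $\lambda$, so
\[
\|c\|^2\le\|Y_\varphi\|_F^2\le\lambda^{2\varphi}\|Y_0\|_F^2\le M\lambda^{2\varphi}\Xi^2 .\qedhere
\]
\end{proof}

\end{document}
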